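# The Exact Sample Size for Regularization After Marginal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Many variable selection methods for ultra-high dimensional regression first compute marginal correlations and then solve a convex program built from them. We determine the exact limit of this approach. For independent Gaussian predictors and any number $K$ of rounds of marginal learning, sign consistency has a sharp threshold $n=2\nu_K\log p$, where $\nu_K$ is computed from the largest eigenvalue of an explicit $2\times2$ matrix. Below the threshold every convex penalty fails, however it is chosen. Above it, a tuning-free program with semicircular weights succeeds. It follows that the Lasso is optimal among convex penalties fixed in advance, and that marginal learning improves on it exactly when the signals differ in size. Moreover, $K$ rounds divide the required sample size by at most $K+1$, and this factor is sharp. We also obtain exact thresholds when a fixed number of signals and noises are correlated.

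**Keywords** Convex regularization • Marginal learning • Phase transition • Retention • Screening • Sign consistency

## 1 Introduction

Modern regression data often have far more predictors than observations, and the first task is to find the few that matter. With $n$ observations, $p$ predictors and $s$ nonzero coefficients, the usual goal is sign consistency, and the usual tool is convex regularization. The Lasso [17] needs an irrepresentable condition [20]. Even for independent Gaussian predictors and strong signals, spurious correlations force it to use $2s\log p$ observations, as Wainwright [18] showed.

When $p$ is very large, it is common to look at the marginal correlations first. They can be used to discard variables [9], to weight the penalty [14], or to exempt variables from it [19]. Feng and Yu [10] combined these ideas in a framework called regularization after marginal learning (RAM). They gave sufficient conditions for sign consistency in a regime where $n\gg s^2\log p$. Their work leaves open when marginal information helps, how much it can help, and which penalty uses it best.

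This paper answers these questions. We allow $K$ rounds of marginal learning, each conditional on the variables retained so far, followed by an arbitrary convex penalty. The penalty need not be separable or symmetric, and it may depend in any way on what was learned. Our contribution has three parts.

First, we prove a necessary condition for all such procedures. Each signal that has not yet been found must be more correlated with the final residual than the noises that resemble it. The proof is an exchange argument that uses nothing about the penalty except convexity.

Second, for independent predictors we turn this condition into an explicit threshold, for every $K$ and every profile of signal sizes. We give an estimator that attains it without knowing the coefficients, the sparsity or the noise level.

Third, we find the corresponding threshold for a fixed group of correlated variables. Here a single round can succeed where every symmetric convex penalty fails.

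The closest earlier results concern particular methods. These include the Lasso [18], marginal regression [11, 13, 16], and successive cancellation [12, 15], where the signal-to-interference ratios of Corollary 1(c) appear. When $n$ is proportional to $p$, lower bounds on estimation error are known for convex penalties fixed in advance [4] and for first order methods [5]. We know of no earlier sharp selection threshold over penalties chosen from the same data. Our proofs use the Gaussian conditioning technique of [2, 15] and the primal-dual witness of [18]. Our estimator uses the thresholding rounds of [7] and the square-root loss of [3].

Section 2 describes the model and existing methods. Section 3 defines the framework and the estimator. Section 4 states the results, Sect. 5 gives examples, and Sect. 6 discusses what remains open. Proofs are in the appendix.

## 2 Model Setup and Existing Methods

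### 2.1 Model Setup and Notation

The design $X$ has columns $X^1,\dots,X^p\in\mathbb R^n$. A *core* of $q$ columns contains the signals and any noises correlated with them. Core variable $i$ occupies column $J_i$, and we write $Z_i=X^{J_i}$. The rows of $(Z_1,\dots,Z_q)$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. The response is

$$Z_0=Y=\sum_{i=1}^q\beta_iZ_i+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad\sigma>0,$$

with $\varepsilon$ independent of $X$. The other columns, called *pure noises*, are i.i.d. $N(0,I_n)$ and independent of the core. This is the structure of the simulations in [10]. Since the variances equal one, we do not standardize the columns.

The positions $J_1,\dots,J_q$ are distinct and uniformly random. This only prevents a procedure from knowing the answer. It makes no difference to a procedure that treats the columns symmetrically.

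Put $S=\{i:\beta_i\ne0\}$, $s=|S|\ge1$ and $\xi_i=\operatorname{sign}(\beta_i)$. A vector $b\in\mathbb R^p$ is *sign correct* if $\operatorname{sign}(b_{J_i})=\xi_i$ for all $i$ and $b$ vanishes off the core. We write $\|\cdot\|$ for the Euclidean and operator norms. An event is *negligible* if its probability is $O(n^{-c})$ for every $c>0$. All parameters may vary with $n$ unless they are said to be fixed.

### 2.2 Regularization, Screening and Retention

Let $z_j=\langle X^j,Y\rangle/\|Y\|$ be the marginal score of column $j$. Several established methods solve

$$\min_b\ \tfrac12\|Y-Xb\|^2+\lambda\sum_j\omega_j|b_j|. \tag{1}$$

The Lasso has $\omega_j=1$. The adaptive Lasso of [14] has $\omega_j=1/|z_j|$. Sure independence screening (SIS) followed by the Lasso [9] sets $\omega_j=\infty$ for all but the largest scores, keeping at most $n$ variables. Regularization after retention (RAR) [19] sets $\omega_j=0$ for the largest scores. RAM [10] chains three fits of the form (1).

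## 3 A General Framework and an Optimal Algorithm

### 3.1 Framework

A *$K$-round procedure with budget $m$* has two stages.

**Learning.** Start with $\mathcal R_0=\emptyset$. In round $k=1,\dots,K$, let $P_k$ be the projection onto

$$V_k=\operatorname{span}\{Y,\ X^j: j\in\mathcal R_{k-1}\}.$$

The procedure observes $Y$ and $P_kX$. It then chooses a retention set $\mathcal R_k\supset\mathcal R_{k-1}$ of at most $m$ columns. We put $V_0=\{0\}$ and $P_0=0$.

**Regularization.** Let $r(b)=(I-P_K)(Y-Xb)$. The procedure chooses a convex function $\Phi:\mathbb R^p\times[0,\infty)\to(-\infty,\infty]$ such that

$$\Phi(b,d')<\Phi(b,d)\quad\text{whenever } d'<d \text{ and }\Phi(b,d)<\infty, \tag{2}$$

and solves

$$\min_b\ \Phi\big(b,\|r(b)\|\big). \tag{3}$$

It *succeeds* if the minimum is finite and is attained at a sign correct vector.

All choices are arbitrary measurable functions of the observations. They may be randomized, and they may use $\Sigma$, $\sigma$ and the values $\beta_1,\dots,\beta_q$.

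Round 1 is ordinary marginal learning. Later rounds reveal the inner products of every predictor with the retained ones, as in iterative and conditional screening [1, 9]. Observe that

$$\|Y-Xb\|^2=\|P_K(Y-Xb)\|^2+\|r(b)\|^2,$$

and that the first term is a known function of $b$. Hence (3) includes the squared loss and the square-root loss, with any convex penalty and any convex constraints.

### 3.2 Algorithm

Let $K\ge1$ and $\gamma=\{2\log(pn^2)\}^{1/2}$.

**Step 0 (Marginal Learning).** For $k=1,\dots,K$, let $r_k$ be the least squares residual of $Y$ on the columns in $\mathcal R_{k-1}$. Compute

$$z_j^{(k)}=\langle X^j,r_k\rangle/\|r_k\|,\qquad \mathcal R_k=\mathcal R_{k-1}\cup\{j:|z_j^{(k)}|>\gamma\}.$$

For a retained variable, let $z_j$ be the score with which it entered. For the others, let $z_j=z_j^{(K)}$.

**Step 1 (Semicircle Regularization).** Solve

$$\min_b\ \|(I-P_K)Xb\|+\sum_{j\notin\mathcal R_K}\sqrt{\gamma^2-z_j^2}\;|b_j|\quad\text{subject to } b_j=z_j\ \ (j\in\mathcal R_K). \tag{4}$$

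The solution estimates the support and the signs. Least squares on its support then estimates the coefficients.

### 3.3 Connections to RAR and RAM

For $K=1$, the loss in (4) equals $\min_c\|cY-Xb\|$. The program therefore regresses an index of the retained variables on the response and the remaining predictors. Let $u$ be its residual direction, which is orthogonal to $r_K$. Variable $j$ can enter only when

$$z_j^2+\langle X^j,u\rangle^2=\gamma^2.$$

Thus the evidence from the two stages is added in squares, and none is counted twice.

For comparison we also study the *flat* program

$$\min_b\ \|Y-Xb\|+\gamma\sum_{j\notin\mathcal R_K}|b_j|, \tag{5}$$

which selects $\mathcal R_K$ together with the support of its solution. For $K=0$ this is the square-root Lasso, whose solution lies on the Lasso path. For $K=1$ it is a version of RAR.

The framework also contains chains of fits. The homotopy algorithm [8] for (1) uses only $X^TY$ and the vectors $X^TX^j$ for variables that have been active. So a chain such as RAM, computed this way, is a procedure with at most $m+1$ rounds, provided that at most $m$ variables are ever active or unpenalized. The final program simply constrains $b$ to equal the output.

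## 4 Asymptotic Analysis

### 4.1 A Necessary Condition for All Convex Programs

The following lemma is the source of our lower bounds.

**Lemma 1** *Let $r$ be an affine map, let $\mathcal O$ be a convex set, and let $\Phi$ be convex and satisfy (2). Suppose $\hat b$ minimizes $\Phi(b,\|r(b)\|)$ over $\mathcal O$, with finite value $F$ and $r(\hat b)\neq0$. Put $u=r(\hat b)/\|r(\hat b)\|$. If $b'\in\mathcal O$ and $\Phi(b',d')\le F$, then $\langle u,r(b')\rangle\ge d'$. In particular, all minimizers with nonzero residual have the same direction $u$.*

For $A\subset\{0,\dots,q\}$, let $h_i(A)$ be the population squared multiple correlation of $Z_i$ with $(Z_a)_{a\in A}$. Given $\nu>0$, define

$$A_{-1}=\emptyset,\qquad A_0=\{0\},\qquad A_k=A_{k-1}\cup\{i:h_i(A_{k-1})>1/\nu\}. \tag{6}$$

When $\nu$ is close to $n/(2\log p)$, these are the variables that $k$ rounds can find.

Call a procedure *assisted* if the positions of the predictors in $A_k$ are added to $\mathcal R_k$, outside its budget. Every procedure can be made assisted without changing its objective. Indeed, if $P_K$ grows to $P'$, replace $\Phi(b,d)$ by

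$$\Phi\big(b,\{\|(P'-P_K)(Y-Xb)\|^2+d^2\}^{1/2}\big).$$

This function is convex and satisfies (2).

Finally, write

$$Z_i=\mu_i+\tau_ig_i, \tag{7}$$

where $\mu_i$ is the conditional mean of $Z_i$ given $Y$ and the other core columns, and $g_i\sim N(0,I_n)$ is independent of them.

**Condition 1** $\log n=o(\log p)$, $\log p=O(n)$, $K\le n$ and $m+q=o(n)$.

**Condition 2** Either $K=0$, or $(m+q)\log(1/\tau_i)=o(\log p)$ uniformly over $i\notin A_1$.

**Proposition 1** *Fix $\eta\in(0,1)$, and suppose that $n/\nu\le(2-\eta)\log p$. Under Conditions 1 and 2, every assisted procedure has the following properties outside a negligible event.*

*(a) For $1\le k\le K$, the set $\mathcal R_k$ contains no core variable outside $A_k$. The same holds for any other set of at most $n$ columns that the procedure picks after round $k$.*

*(b) If the procedure succeeds at $\hat b$ and $i\in S\setminus A_K$, then $r(\hat b)\ne0$, and its direction $u$ satisfies*

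$$\min\{\xi_i\langle Z_i,u\rangle,\ \xi_i\langle\mu_i,u\rangle\}\ \ge\ \{(2-\eta/2)\log p-n\,h_i(A_{K-1})\}^{1/2}. \tag{8}$$

Condition 1 includes the scaling $p=\exp(n^a)$, $0<a\le1$. Condition 2 holds automatically in both settings below.

### 4.2 Sign Consistency for Independent Predictors

**Condition 3** $q=s$, $\Sigma=I$, $s\log n=o(n)$ and $\sum_i\beta_i^2=O(\sigma^2)$.

The last requirement corresponds to the bounded response variance assumed in [10].

Let $\beta_*=\min_i|\beta_i|$, and fix an index $i_*$ attaining it. Put $w_{i_*}=1+\sigma^2/\beta_*^2$, and $w_i=1$ for $i\ne i_*$. For $0<x\le\infty$ define

$$e_i(x)=\begin{pmatrix}|\beta_i|/x\\ \sqrt{1-\beta_i^2/x^2}\end{pmatrix},\qquad M(x)=\sum_{i:\,|\beta_i|\le x}w_i\,e_i(x)e_i(x)^T,\qquad \Lambda(x)=\|M(x)\|.$$

Given $\nu>0$, define the detection levels

$$x_0=\infty,\qquad v_k=\sigma^2+\sum_{i:\,|\beta_i|\le x_{k-1}}\beta_i^2,\qquad x_k=\sqrt{v_k/\nu}.$$

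The threshold, and its counterpart for the flat program, are

$$\nu_K=\inf\{\nu:\ \nu>\Lambda(x_K)\},\qquad \nu_K^{\rm flat}=\inf\{\nu:\ \nu>\operatorname{tr}M(x_K)\}. \tag{9}$$

By Lemma 2 in the appendix, $\Lambda(x_K)$ and $\operatorname{tr}M(x_K)$ are nonincreasing in $\nu$. Each inequality in (9) therefore holds above its threshold and fails below it.

**Theorem 1** *Assume Conditions 1 and 3, and fix $\eta\in(0,1)$. If*

$$n\le(2-\eta)\,\nu_K\log p,$$

*then for every $K$-round procedure the event of success is negligible.*

By a union bound, the conclusion persists when an oracle picks the best of polynomially many programs. So tuning over a grid of polynomial size does not help.

**Theorem 2** *Assume Conditions 1 and 3, and fix $\eta\in(0,1)$. If*

$$n\ge(2+\eta)\,\nu_K\log p,$$

*then with probability tending to one, Step 0 retains only signals, and the solution of (4) is unique and sign correct. For $K=0$ the same holds with (5) in place of (4).*

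*For any $K$, if $n\ge(2+\eta)\nu_K^{\rm flat}\log p$, then (5) selects exactly the signals with probability tending to one.*

In particular, a budget of $m=s$ is enough, and no larger budget $m=o(n)$ improves the threshold.

**Corollary 1** *The thresholds $\nu_K$ are nonincreasing in $K$ and have the following properties.*

*(a) $\nu_0=s+\sigma^2/\beta_*^2$.*

*(b) $\nu_K\ge\nu_0/(K+1)$, and the factor $K+1$ cannot be reduced.*

*(c) For $K\ge s$,*
$$\nu_K=\max_i\ \beta_i^{-2}\Big(\sigma^2+\sum_{j:\,|\beta_j|\le|\beta_i|}\beta_j^2\Big).$$

*(d) If all $|\beta_i|$ are equal, then $\nu_K=\nu_0$ for every $K$. Otherwise $\nu_1<\nu_0$.*

Part (a) says that Wainwright's barrier belongs to convex regularization as a whole, and that the Lasso reaches it. Proposition 1(a) also shows that screening down to $n$ variables after one round needs $n\ge(2-o(1))(v_1/\beta_*^2)\log p$. Since $v_1/\beta_*^2\ge\nu_0$, screening never lowers the threshold in this model, whereas retention can.

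### 4.3 Sign Consistency for Correlated Predictors

Now fix $q$, $\Sigma$, $\beta$, $\sigma$ and $K\ge1$. Given $\nu$, let $\Gamma$ be the conditional covariance of one row of $(Z_1,\dots,Z_q)$ given the variables in $A_{K-1}$. Call $\nu$ *feasible* if some $b\in\mathbb R^q$ with $\operatorname{sign}(b)=\operatorname{sign}(\beta)$ satisfies

$$-\xi_i(\Gamma b)_i\ \ge\ \{1/\nu-h_i(A_{K-1})\}^{1/2}\,(b^T\Gamma b)^{1/2}\qquad\text{for all } i\in S\setminus A_K. \tag{10}$$

This is a second-order cone condition in $q$ variables.

**Theorem 3** *Suppose that $q\le m=o(n)$ and $n/(2\log p)\to\nu^*\in(0,\infty)$.*

*(a) If some $\nu>\nu^*$ is not feasible, then the success probability of every $K$-round procedure tends to zero.*

*(b) Suppose that some $\nu<\nu^*$ is feasible, and that the core variables have distinct correlations with $Y$. Then some $K$-round procedure has a unique, sign correct solution with probability tending to one.*

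*(c) If $K>q$, then $\nu$ is feasible if and only if*
$$\nu>\nu_\infty:=\max_{A:\ 0\in A,\ S\not\subset A}\ \min_{i\notin A}\ \frac1{h_i(A)}.$$
*In this case, if $\nu^*>\nu_\infty$, the conclusion of (b) holds without the distinctness assumption, for a procedure that does not know $\Sigma$, $\beta$ or $\sigma$.*

The procedure in (b) uses the population parameters. Its role is to show that the bound in (a) is exact.

## 5 Examples

We first evaluate the thresholds for three independent designs with $\sigma=\delta^2$.

(1) There are $2k$ signals of size $1$.

(2) There are $k$ signals of size $1$ and $k$ of size $\delta$.

(3) There is one signal of size $\sqrt{3k}/2$, with $k$ of size $\sqrt3/2$ and $k$ of size $\delta$.

**Table 1** Thresholds for $n/(2k\log p)$, computed from Sect. 4.2 by letting $\delta\to0$ and then $k\to\infty$

| Scenario | Screening | Lasso | Flat, $K=1$ | Optimal, $K=1$ | Optimal, $K\ge2$ |
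|---|---|---|---|---|---|
| 1 | 2 | 2 | 2 | 2 | 2 |
| 2 | $\infty$ | 2 | 1 | 1 | 1 |
| 3 | $\infty$ | 2 | 2 | 3/2 | 1 |

In Scenario 3, the value $\nu=3k/2$ gives $x_1=1$ in the limit. The two weak groups have vectors $(0,1)^T$ and $(\sqrt3/2,1/2)^T$. Hence $M(x_1)$ has trace $2k$ and largest eigenvalue $3k/2$, and the semicircular weights gain where flat weights do not.

Under correlation the gain can be unlimited. Let $q=3$ and $\beta=(1,2,0)$. Let $Z_1,Z_2,g$ be independent standard Gaussian vectors, and put $Z_3=0.6(Z_1+Z_2)+\sqrt{0.28}\,g$. The covariances with $Y$ are $1$, $2$ and $1.8$. By Theorem 3(b), one round suffices when $\nu^*>5+\sigma^2$.

Now take $K=0$ and any $\Phi$ that is invariant under permutations of $b$. On success, apply Lemma 1 to the vector obtained by exchanging coordinates $J_i$ and $J_3$. This gives $\langle Z_i,u\rangle\ge\langle Z_3,u\rangle$ for $i=1,2$. The direction $u$ is determined by the program restricted to the signals, which does not involve $g$. So

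$$\langle Z_3,u\rangle\ge1.2\min_{i=1,2}\langle Z_i,u\rangle-O_p(1).$$

The minimum diverges by (8), which is a contradiction. Thus the success probability tends to zero for every finite $\nu^*$.

## 6 Discussion

We have found the exact sample size at which regularization after marginal learning becomes sign consistent. For independent predictors the optimal rule is to retain what exceeds the noise level, and to penalize every other variable by the evidence it still lacks.

Our lower bounds use independent pure noises and require $\log n=o(\log p)$. They do not cover global nonconvex search, or chains of fits that activate a constant fraction of $n$ variables. For correlated cores and few rounds, we do not know whether the threshold can be attained without knowledge of the parameters. It would also be valuable to extend Lemma 1 to generalized linear models and classification.

## Appendix

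Put $\ell=(\log n\log p)^{1/2}$, so that $\log n=o(\ell)$ and $\ell=o(\log p)$. We use two standard bounds [6].

- If $g\sim N(0,I_d)$, then $\mathrm{pr}(\|g\|>\sqrt d+t)\le e^{-t^2/2}$.
- For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

We also use the following fact.

**(G)** *Suppose some columns are i.i.d. $N(0,I_n)$ and independent of $Y$ and the other columns. Condition on the latter and on everything observed through round $k$. Then the hidden parts $(I-P_k)X^j$ of the former columns, for $j\notin\mathcal R_{k-1}$, are i.i.d. $N(0,I-P_k)$.*

This follows by induction. The space $V_{k+1}$ is determined without the hidden parts of the columns that remain unretained. Each such part splits into the independent pieces $(P_{k+1}-P_k)X^j$ and $(I-P_{k+1})X^j$, and only the first is observed.

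### Proof of Lemma 1

Let $d=\|r(\hat b)\|$ and $b_\theta=(1-\theta)\hat b+\theta b'$. As $\theta\downarrow0$,

$$\|r(b_\theta)\|=(1-\theta)d+\theta\langle u,r(b')\rangle+O(\theta^2).$$

If $\langle u,r(b')\rangle<d'$, this is less than $(1-\theta)d+\theta d'$ for small $\theta>0$. Convexity and (2) then give

$$\Phi(b_\theta,\|r(b_\theta)\|)<\Phi(b_\theta,(1-\theta)d+\theta d')\le F,$$

a contradiction. For the last assertion, let $b'$ be another minimizer and take $d'=\|r(b')\|$. □

### Proof of Proposition 1

Fix $0<\delta<\eta/16$, to be chosen small in terms of $\eta$. When $k$ and $i\notin A_k$ are given, write $h=h_i(A_{k-1})$. Then $nh\le(2-\eta)\log p$.

**Step I: The observed subspaces.** When a pure noise $X^j$ is retained after round $k$, form the vector $(I-P_k)X^j+P_kG'$, where $G'$ is a fresh standard Gaussian vector. List these vectors in order as $G_1,G_2,\dots$, and pad the list to length $m$ with fresh ones. By (G), they are i.i.d. $N(0,I_n)$ and independent of $Z_0,\dots,Z_q$. If no retention set before round $k$ has violated (a), then $V_k$ is one of the spaces

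$$V_{k,l}=\operatorname{span}\{Z_a\ (a\in A_{k-1}),\ G_1,\dots,G_l\},\qquad 0\le l\le m. \tag{11}$$

**Step II: Likelihood ratios.** Fix $k$ and $i\notin A_k$. For a subspace $V$ of dimension $d$, the density ratio of $N(P_V\mu_i,\tau_i^2P_V)$ to $N(0,P_V)$ at $P_Vx$ is

$$L(V,x)=\tau_i^{-d}\exp\Big\{\frac{\|P_Vx\|^2}2-\frac{\|P_V(x-\mu_i)\|^2}{2\tau_i^2}\Big\}.$$

By (7) and $\tau_i\le1$,

$$\log L(V,Z_i)\le d\log(1/\tau_i)+\tfrac12\|P_V\mu_i\|^2+|\langle P_V\mu_i,g_i\rangle|. \tag{12}$$

Let $k\ge1$ and $V=V_{k,l}$, so that $d\le m+q+1$. Write $\mu_i=\mu'+\mu''$, where $\mu'$ is the conditional mean of $Z_i$ given the variables in $A_{k-1}$. The entries of $\mu'$ have variance $h$. The vector $\mu''$ is independent of $V$, and its entries have variance at most $1-\tau_i^2\le\min\{1,2\log(1/\tau_i)\}$. By Condition 2, with probability $1-O(e^{-\ell})$,

$$\|P_V\mu_i\|\le\|\mu'\|+\|P_V\mu''\|\le\sqrt{nh}+o(\sqrt{\log p}).$$

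Since $g_i$ is independent of $(V,\mu_i)$, the last term of (12) is at most $\sqrt{2\ell}\,\|P_V\mu_i\|=o(\log p)$ with probability $1-O(e^{-\ell})$. Take a union bound over $i,k,l$. Outside a negligible event,

$$L(V_k,Z_i)\le p^\delta e^{nh/2} \tag{13}$$

whenever (a) has not been violated before round $k$. For $k=0$ we have $L=1$, so (13) is trivial.

**Step III: The position of a hidden variable.** Let $\mathcal H$ consist of $Y$, the positions and columns of all core variables except $i$, the procedure's randomization, and its observations through round $k$. Let $\mathcal C$ be the set of positions that are neither in $\mathcal R_{k-1}$ nor occupied by another core variable.

Let $Q$ be the law under which core variable $i$ is replaced by a pure noise. Given $J_i=j$, the true law has density

$$L(\mathbb R^n,X^j)=L(V_k,X^j)\,L(V_k^\perp,X^j)$$

with respect to $Q$. Applying (G) under $Q$ gives two conclusions, conditionally on $\mathcal H$ and on $J_i\in\mathcal C$.

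- The law of $J_i$ on $\mathcal C$ is $\pi(j)\propto L(V_k,X^j)$.
- Given $J_i$ as well, the hidden parts of the columns in $\mathcal C$ are independent. The one at $J_i$ has law $N((I-P_k)\mu_i,\tau_i^2(I-P_k))$, and the others have law $N(0,I-P_k)$.

The same change of measure gives

$$\mathrm{pr}\Big(J_i\in\mathcal C,\ \sum_{j\in\mathcal C}L(V_k,X^j)\le p^{1-\delta}\Big)\le\frac{p^{1-\delta}}{p-q+1}.$$

Combine this with (13). Outside a negligible event, if (a) has not been violated before round $k$, then

$$\pi(J_i)\le\bar\pi:=p^{2\delta-1}e^{nh/2}\le p^{2\delta-\eta/2}. \tag{14}$$

For an $\mathcal H$-measurable set of at most $n$ positions, the probability that it contains $J_i\in\mathcal C$ and that (14) holds is at most $n\bar\pi$. A union bound over $i$ and the first violating round proves (a). Consequently (14) holds at $k=K$ outside a negligible event.

**Step IV: Competing positions.** Take $k=K$ and $i\in S\setminus A_K$, and condition on $\mathcal H$ and $J_i\in\mathcal C$. Attach a vector $T_j$ to each $j\in\mathcal C$, with $T_{J_i}=(I-P_K)Z_i$. We run the argument twice, with two choices for the others.

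1. Every $T_j$ equals $T_{J_i}$.
2. The other $T_j$ are fresh independent draws from $N((I-P_K)\mu_i,\tau_i^2(I-P_K))$.

By Step III, in either case the family $T=(T_j)$ is independent of $J_i$.

Let $\mathcal O_j$ be the convex set of vectors that would be sign correct if variable $i$ occupied position $j$. For $b\in\mathcal O_j$ put

$$\tilde r_j(b)=(I-P_K)\Big(Y-\sum_{a\ne i}b_{J_a}Z_a\Big)-b_jT_j.$$

Call $j$ *eligible* if $\pi(j)\le\bar\pi$ and $\Phi(b,\|\tilde r_j(b)\|)$ attains a finite minimum $F_j$ on $\mathcal O_j$. Eligibility and $F_j$ depend only on $\mathcal H$ and $T$. Since $\tilde r_{J_i}=r$ on $\mathcal O_{J_i}$, success and (14) imply that $J_i$ is eligible.

When $J_i$ is eligible, let $E$ be the set of eligible $j$ with $F_j\le F_{J_i}$. Because $J_i$ has law $\pi$ given $T$,

$$\mathrm{pr}\big(J_i\text{ is eligible},\ \pi(E)\le3p^{-\delta}\big)\le3p^{-\delta}.$$

Indeed, the values of $J_i$ for which this event occurs form an initial segment in the ordering by $F_j$, and that segment has mass at most $3p^{-\delta}$.

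Almost surely $T_{J_i}$ lies outside the span of the projections of $Y$ and the other core columns. So $r$ does not vanish on $\mathcal O_{J_i}$. By Lemma 1, the minimizers over $\mathcal O_{J_i}$ share a residual direction $u$, which is a function of $(\mathcal H,J_i,T_{J_i})$.

Under choice 1, let $E'=\emptyset$. Under choice 2, let $E'$ be the set of $j\ne J_i$ with

$$|\langle T_j-\mu_i,u\rangle|>2\sqrt{\delta\log p}.$$

These inner products are $N(0,\tau_i^2)$ given $(\mathcal H,J_i,T_{J_i})$. Hence $\pi(E')$ has mean at most $2p^{-2\delta}$, and it exceeds $p^{-\delta}$ with probability at most $2p^{-\delta}$.

Also $\bar\pi\le p^{-\delta}$. Outside a negligible event, if $J_i$ is eligible, then $E''=E\setminus(E'\cup\{J_i\})$ has mass at least $p^{-\delta}$. Therefore

$$|E''|\ge p^{-\delta}/\bar\pi=p^{1-3\delta}e^{-nh/2}.$$

**Step V: The exchange.** Given $(\mathcal H,T,J_i)$, the variables $\xi_i\langle X^j,u\rangle$ for $j\in E''$ are i.i.d. $N(0,1)$. Let $t=\{(2-8\delta)\log p-nh\}^{1/2}$, so that $|E''|e^{-t^2/2}\ge p^\delta$. One of these variables exceeds $t$, except with probability at most $\exp(-cp^\delta/\sqrt{\log p})$ for a constant $c>0$.

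Fix such a $j$, and let $b'\in\mathcal O_j$ attain $F_j$. Its actual residual is

$$r(b')=\tilde r_j(b')+b'_j\{T_j-(I-P_K)X^j\}.$$

On success, $F_{J_i}$ is the global minimum of (3), and $F_j\le F_{J_i}$. Apply Lemma 1 with $\mathcal O=\mathbb R^p$ and $d'=\|\tilde r_j(b')\|$. It gives

$$b'_j\langle T_j-X^j,u\rangle\ge\|\tilde r_j(b')\|-\langle u,\tilde r_j(b')\rangle\ge0.$$

Since $b'_j$ has sign $\xi_i$, we conclude that $\xi_i\langle T_j,u\rangle\ge t$.

Choice 1 now yields $\xi_i\langle Z_i,u\rangle\ge t$. Choice 2 yields $\xi_i\langle\mu_i,u\rangle\ge t-2\sqrt{\delta\log p}$. For $\delta$ small enough in terms of $\eta$, both bounds exceed the right side of (8). A union bound over $i$ completes the proof. □

### Preliminaries for Independent Predictors

For $U\subset S$ and $x\ge\max_{i\in U}|\beta_i|$, put $\Lambda_U(x)=\|\sum_{i\in U}w_ie_i(x)e_i(x)^T\|$.

**Lemma 2** *The quantity $\Lambda_U(x)$ is nondecreasing in $U$ and in $x$. The quantities $\Lambda(x)$ and $\operatorname{tr}M(x)$ are nondecreasing in $x$. The level $x_k$ is nonincreasing in $k$ and in $\nu$.*

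*Proof* Let $\theta_i=\arcsin(|\beta_i|/x)$. Then $\Lambda_U(x)$ is the norm of the matrix with nonnegative entries $\sqrt{w_iw_j}\cos(\theta_i-\theta_j)$, $i,j\in U$. The gap

$$|\theta_i-\theta_j|=\Big|\int_{|\beta_j|}^{|\beta_i|}(x^2-y^2)^{-1/2}\,dy\Big|$$

lies in $[0,\pi/2]$ and is nonincreasing in $x$. So the entries, and hence the norm, are nondecreasing in $x$. Enlarging $U$ adds positive semidefinite terms. The trace of $M(x)$ is $\sum_{|\beta_i|\le x}w_i$. The assertion about $x_k$ follows by induction. □

Under Condition 3, let $D=n^{-1/2}[Z_1,\dots,Z_s,\varepsilon/\sigma]$. Outside a negligible event,

$$\|D^TD-I\|=o(1). \tag{15}$$

Direct calculation gives

$$\mu_i=\frac{\beta_i(\beta_iZ_i+\varepsilon)}{\beta_i^2+\sigma^2},\qquad \tau_i^{-2}=1+\frac{\beta_i^2}{\sigma^2},\qquad Z_i=\frac{\beta_i}{\sigma^2}\,\varepsilon+\frac{g_i}{\tau_i}. \tag{16}$$

Moreover, $A_k=\{0\}\cup\{i:|\beta_i|>x_k\}$, and $h_i(A_{k-1})=\beta_i^2/v_k$ for $k\ge1$ and $i\notin A_{k-1}$.

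### Proof of Theorem 1

Take $\nu=n/\{(2-\eta/2)\log p\}$. Then $\nu<\nu_K$, so $\Lambda(x_K)\ge\nu$. In particular, $U=S\setminus A_K$ is nonempty and contains $i_*$.

For $i\notin A_1$, we have $\log(1/\tau_i)\le v_1/(2\sigma^2\nu)=O(\log p/n)$, so Condition 2 holds. Make the procedure assisted, and apply Proposition 1 with $\eta/2$ in place of $\eta$. Suppose that its conclusions and (15) hold, and that the procedure succeeds.

Let $\psi=D^Tu$, so that $\|\psi\|\le1+o(1)$. For $K\ge1$, put $v=v_K$ and define the unit vector

$$\phi=v^{-1/2}\big((\beta_i1\{i\notin A_{K-1}\})_{i\le s},\ \sigma\big).$$

Since $u$ is orthogonal to $Z_a$ for all $a\in A_{K-1}$, we have $\psi\perp\phi$. For $K=0$, put $v=\infty$ and $\phi=0$. In both cases the two-column matrix $[\phi,\psi]$ has norm at most $1+o(1)$.

We form a new matrix with one row for each $i\in U$. For $i\ne i_*$, take $\xi_i$ times row $i$ of $[\phi,\psi]$. For $i=i_*$, take $\beta_{i_*}$ times row $i_*$ plus $\sigma$ times row $s+1$, divided by $(\beta_*^2+\sigma^2)^{1/2}$. These combinations are orthonormal, so the new matrix also has norm at most $1+o(1)$.

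Let $\rho^2=(2-\eta/4)\log p/n$. Apply the first bound in (8) when $i\ne i_*$. Apply the second bound, together with (16), when $i=i_*$. Row $i$ of the new matrix is then entrywise at least

$$\sqrt{w_i}\,\Big(|\beta_i|/\sqrt v,\ \sqrt{\rho^2-\beta_i^2/v}\Big)=\rho\sqrt{w_i}\;e_i(\rho\sqrt v)^T.$$

These entries are nonnegative, and $\rho\sqrt v\ge x_K$. By Lemma 2,

$$1+o(1)\ge\rho^2\Lambda_U(\rho\sqrt v)\ge\rho^2\Lambda(x_K)\ge\rho^2\nu=\frac{2-\eta/4}{2-\eta/2}.$$

This is impossible for large $n$. □

### Proof of Theorem 2

Let $\rho=\gamma/\sqrt n$ and $\nu=n/\{(2+\eta/2)\log p\}$. Then $\rho^2\nu\le1-2c$ for large $n$, where $c>0$ depends only on $\eta$. We first treat (4), so that $K\ge1$ and $\nu>\Lambda(x_K)$. We identify signals with their positions. All error terms are uniform over rounds and signals, on one event whose probability tends to one.

**Step I: The noises.** Run the algorithm on the signal columns alone, and call this the *restricted run*. For this run put

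$$N=\mathcal R_K\setminus\mathcal R_{K-1},\qquad U=S\setminus\mathcal R_K,\qquad \omega_j=(\gamma^2-z_j^2)^{1/2}.$$

Suppose $N\ne\emptyset$. The vectors $(I-P_K)Z_i$, $i\in N\cup U$, are linearly independent because $D$ has full rank. So every feasible residual is nonzero. By Lemma 1, any two minimizers are proportional on $N\cup U$, and the constraint on $N$ makes them equal. Let $\hat u$ be the residual direction of this unique solution.

The vectors $r_1,\dots,r_K,\hat u$ are independent of the noise columns, and $\hat u\perp r_K$. With probability at least $1-(2K+1)/n^2$, every noise satisfies

$$|z_j^{(k)}|<\gamma\quad(k\le K),\qquad z_j^2+\langle X^j,\hat u\rangle^2<\gamma^2.$$

The first bound shows that the full run retains the same sets. For the final program, use $\|r(b)\|\ge\langle\hat u,r(b)\rangle$ and the restricted optimality conditions. They show that the full objective exceeds the restricted minimum by at least

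$$\sum_{j\text{ noise}}\big(\omega_j-|\langle X^j,\hat u\rangle|\big)|b_j|.$$

Each coefficient in this sum is positive by the second bound. So the two programs have the same unique solution.

If $N=\emptyset$, only the first bound is needed, since both programs are uniquely solved by setting $b=0$ off $\mathcal R_K$. It remains to study the restricted run.

**Step II: The learning rounds.** For each signal $i$, consider also the run from which column $i$ is withheld, with $Y$ unchanged. That run is independent of $g_i$. By (16) and $1/\tau_i=O(1)$, each of its residual directions $y$, including the final one, satisfies

$$\langle Z_i,y\rangle=\beta_i\langle\varepsilon,y\rangle/\sigma^2+O(\sqrt{\log n}). \tag{17}$$

If $i\notin\mathcal R_{k-1}$, its residual in round $k$ is the same as that of the restricted run. Thus $z_i^{(k)}=\beta_i\theta+O(\sqrt{\log n})$, where $\theta=\langle\varepsilon,r_k\rangle/(\sigma^2\|r_k\|)$.

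Let $\hat v_k=\sigma^2+\sum_{i\notin\mathcal R_{k-1}}\beta_i^2$. Then

$$\|r_k\|=\frac{\langle Y,r_k\rangle}{\|r_k\|}=\sum_{i\notin\mathcal R_{k-1}}\beta_iz_i^{(k)}+\sigma^2\theta=\hat v_k\theta+O\big(\sqrt{\hat v_ks\log n}\big).$$

By (15), we also have $\|r_k\|=(1+o(1))\sqrt{n\hat v_k}$. Since $s\log n=o(n)$, it follows that

$$z_i^{(k)}=(1+o(1))\,\beta_i\sqrt{n/\hat v_k}+o(\gamma)\qquad(i\notin\mathcal R_{k-1}). \tag{18}$$

So retained signals enter with the correct signs. Also, for a deterministic $\bar\rho=(1+o(1))\rho$, every signal outside $\mathcal R_k$ has $|\beta_i|\le\bar\rho\sqrt{\hat v_k}$. For large $n$ we have $\bar\rho^2\nu\le1-c$. Induction on $k$ then gives

$$\hat v_k\le v_k,\qquad \bar\rho\sqrt{\hat v_k}\le x_k. \tag{19}$$

If $U=\emptyset$, we are done. Assume from now on that $U\ne\emptyset$.

**Step III: A comparison matrix.** Write $v=\hat v_K$, $y_j=(\bar\rho^2-\beta_j^2/v)^{1/2}$ and $y_*=(\bar\rho^2-\beta_*^2/v)^{1/2}$. Let $H$ have the rows $(|\beta_j|/\sqrt v,\ y_j)$ for $j\in U$, and a last row $(\sigma/\sqrt v,\ \sigma y_*/\beta_*)$. Then $H^TH\preceq\bar\rho^2M(\bar\rho\sqrt v)$. By (19) and Lemma 2,

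$$\|H\|^2\le\bar\rho^2\Lambda(x_K)\le1-c. \tag{20}$$

The first column of $H$ has squared norm $1-\|\beta_N\|^2/v$, so $N\ne\emptyset$. Taking the trace of $H^TH$, and using (18), we also get

$$\rho^2\big(|U|+\sigma^2/\beta_*^2\big)=O(1),\qquad \omega_j/\sqrt n\le y_j+o(\rho)\quad(j\in U). \tag{21}$$

**Step IV: Every remaining signal enters.** Fix $i\in U$. Let $b$ solve the restricted program under the extra constraint $b_i=0$, and let $u$ be its residual direction. This is the final direction of the run without column $i$, so (17) applies to it. We claim that

$$\xi_i\langle Z_i,u\rangle>\omega_i. \tag{22}$$

Suppose the claim holds. Then moving $b_i$ slightly in direction $\xi_i$ lowers the objective. On the other hand, the objective at any feasible $b'$ exceeds its value at $b$ by at least $\omega_i|b_i'|-b_i'\langle Z_i,u\rangle$, which is nonnegative when $\xi_ib'_i\le0$. So the restricted solution has sign $\xi_i$ at $i$, as required.

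To prove (22), put $\psi=D^Tu$ and $\phi=v^{-1/2}((\beta_j1\{j\in N\cup U\})_{j\le s},\sigma)$. The vector $\psi$ vanishes on $\mathcal R_{K-1}$ and is orthogonal to the unit vector $\phi$. The residual $r(b)$ equals $-Xb$ plus a combination of $Y$ and the columns in $\mathcal R_{K-1}$. Hence (15) gives, with errors in Euclidean norm,

$$\|\psi\|=1+o(1),\qquad \psi=a\phi-\tilde b+o(1). \tag{23}$$

Here $a$ is a scalar, and $\tilde b$ is a positive multiple of the restriction of $b$ to $N\cup U$. The last coordinate of $\phi$ is $\sigma/\sqrt v$, which is bounded away from zero. So $a$ and $\|\tilde b\|$ are bounded. We draw two consequences.

First, $b_N=z_N$, and (18) gives $z_j=(1+o(1))\beta_j\sqrt{n/v}$ on $N$. Thus $\psi_N$ is within $o(1)$ of a multiple of $\phi_N$. Some combination $\alpha_1\phi+\alpha_2\psi$ with $\alpha_1^2+\alpha_2^2=1$ is therefore $o(1)$ on $N$. It vanishes on $\mathcal R_{K-1}$ and has norm $1+o(1)$. Let $B$ consist of the rows of $[\phi,\psi]$ indexed by $U\cup\{s+1\}$. We conclude that

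$$\|B\|\ge1-o(1). \tag{24}$$

Second, the optimality conditions give $\langle\psi_U,\tilde b_U\rangle\ge0$. By (23), this implies $\|\tilde b_U\|\le|a|\|\phi_U\|+o(1)$. Since $\psi\perp\phi$ and $\langle\phi_N,\tilde b_N\rangle\ge0$,

$$a=\langle\phi,\tilde b\rangle+o(1)\ge-|a|\|\phi_U\|^2-o(1).$$

As $\|\phi_U\|^2\le1-\sigma^2/v$, we obtain $a\ge-o(1)$, and hence $\psi_{s+1}\ge-o(1)$.

Now suppose (22) fails, so that $\xi_i\psi_i\le y_i+o(\rho)$. By (17),

$$\xi_i\psi_i=|\beta_i|\psi_{s+1}/\sigma+o(\rho).$$

Together with (21) and $\psi_{s+1}\ge-o(1)$, this gives

$$|\psi_i|\le y_i+o(1),\qquad|\psi_{s+1}|\le\sigma y_i/|\beta_i|+o(1)\le\sigma y_*/\beta_*+o(1).$$

For the other $j\in U$, optimality and (21) give $|\psi_j|\le y_j+o(\rho)$. Since $\rho^2|U|=O(1)$, the absolute entries of $B$ are bounded by those of $H$, up to an error of Frobenius norm $o(1)$. This contradicts (20) and (24), and proves (22).

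**Step V: The flat program.** Now $\nu>\operatorname{tr}M(x_K)$. The restricted residual is nonzero because it contains $\varepsilon$ with coefficient one. For the same reason, Lemma 1 shows that the restricted solution is unique. Step I applies with the condition $|\langle X^j,\hat u\rangle|<\gamma$, and Step II is unchanged.

For $i\in U$, define $u$ and $\psi$ as in Step IV, using (5). Then $\psi$ vanishes on $\mathcal R_K$, and (15) gives $\|\psi\|=1+o(1)$ and $\psi_{s+1}\ge-o(1)$. If $\xi_i\langle Z_i,u\rangle\le\gamma$, then optimality and (17) yield

$$\|\psi\|^2\le\rho^2\big(|U|+\sigma^2/\beta_*^2\big)+o(1)\le\rho^2\operatorname{tr}M(x_K)+o(1)\le1-c,$$

a contradiction. So every $i\in U$ enters with the correct sign. For $K=0$ we have $U=S$ and $\operatorname{tr}M(\infty)=\Lambda(\infty)$, which settles that case as well. □

### Proof of Corollary 1

Monotonicity in $K$ follows from Lemma 2.

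(a) All the vectors $e_i(\infty)$ equal $(0,1)^T$, so $\Lambda(\infty)=\sum_iw_i$.

(b) Let $K\ge1$ and $\nu>\nu_K$, and put $N_k=\{i:x_k<|\beta_i|\le x_{k-1}\}$. We have

$$\nu x_k^2=v_k\ge\sum_{|\beta_i|\le x_{k-1}}w_i\beta_i^2.$$

Hence $\sum_{N_k}w_i\le\nu$ for $k<K$, and $\sum_{N_K}w_i+M_{11}(x_K)\le\nu$. Also $M_{22}(x_K)\le\Lambda(x_K)<\nu$. Adding these inequalities gives $\nu_0\le(K+1)\nu$.

For sharpness, take $K+1$ groups of $k$ signals, of sizes $1,\delta,\dots,\delta^K$, and let $\sigma=\delta^{K+1}$. For fixed $\nu>k$ and small $\delta$, each round removes one group, and $\Lambda(x_K)=k+\delta^2<\nu$. Meanwhile $\nu_0=(K+1)k+\delta^2$.

(c) If $\nu$ exceeds the stated maximum, each round removes the largest remaining signal, so $\Lambda(x_K)=0$. Otherwise some $i$ has $|\beta_i|\le x_k$ for all $k$. Then one of the first $s$ rounds removes nothing, and neither does any later round. This gives $\Lambda(x_K)\ge M_{11}(x_K)=\nu$.

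(d) For equal sizes, the values in (a) and (c) agree. For unequal sizes, $\Lambda(x)<\nu_0$ at every finite $x$, because either a term of $M(x)$ is missing or two of its vectors are not parallel. Let $x$ be the value of $x_1$ at $\nu=\nu_0/2$. Lemma 2 gives $\nu_1\le\max\{\nu_0/2,\Lambda(x)\}<\nu_0$. □

### Proof of Theorem 3

Conditions 1 and 2 hold because $\log p$ is of order $n$ and the $\tau_i$ are fixed.

(a) Choose $\eta\in(0,1)$ with $n/\nu\le(2-\eta)\log p$ for large $n$, and make the procedure assisted. Since $\nu$ is not feasible, $S\not\subset A_K$. The population residuals of the core columns on the variables in $A_{K-1}$ are independent of the spaces (11), whose dimensions are $o(n)$. Hence the Gram matrix of the vectors $n^{-1/2}(I-P_K)Z_i$ converges in probability to $\Gamma$.

On success, let $b\in\mathbb R^q$ be the solution, scaled so that its coordinates outside $A_{K-1}$ form a unit vector. Then $b^T\Gamma b$ is bounded away from zero, and (8) gives

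$$-\xi_i(\Gamma b)_i\ge\Big\{\frac{2-\eta/2}{(2-\eta)\nu}-h_i(A_{K-1})\Big\}^{1/2}(b^T\Gamma b)^{1/2}-o_p(1)$$

for all $i\in S\setminus A_K$. Outside an event of vanishing probability this implies (10), a contradiction.

(b) Say that a column *passes* in round $k$ if $\|P_kX^j\|>\gamma+(\dim V_k)^{1/2}$. For a projection determined by $Y$ and the core, the probability that some pure noise passes is at most $n^{-2}$. If $V_k$ is spanned by the variables in $A$, then $\|P_kZ_i\|^2/n\to h_i(A)$ in probability. Since $\gamma^2/n\to1/\nu^*<1/\nu$, every core variable with $h_i(A)>1/\nu$ passes with probability tending to one.

By distinctness, the label of a core variable can be read from $\langle X^j,Y\rangle/n$. In round $k$, retain the passing columns whose labels lie in $A_k$. With probability tending to one, this retains exactly the predictors in $A_k$.Let $b^\circ$ satisfy (10). For $i\in S\setminus A_K$, let $\mathcal L_i$ consist of the unretained columns $j$ such that, for every $a\in A_{K-1}$, the value $\langle X^j,Z_a\rangle/n$ is within $n^{-1/4}$ of the covariance of variables $i$ and $a$. These sets are disjoint for large $n$. With probability tending to one, $J_i$ is the only core position in $\mathcal L_i$.

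Minimize $\|r(b)\|$ under the following convex constraints.

- On each retained core variable $a$, set $b_{J_a}=b^\circ_a$.
- On $\mathcal L_i$, require $\xi_ib_j\ge0$ and $\sum_{j\in\mathcal L_i}b_j=b_i^\circ$.
- Set all other coordinates to zero.

If $S\subset A_K$, the only feasible point is sign correct. Otherwise, let $u$ be the residual direction at the feasible point that puts $b_i^\circ$ on $J_i$ for every $i$. This point is the unique minimizer provided that

$$\xi_i\langle Z_i,u\rangle>\xi_i\langle X^j,u\rangle\qquad\text{for all } i\in S\setminus A_K,\ \ j\in\mathcal L_i\setminus\{J_i\}.$$

Write $h=h_i(A_{K-1})$. By (10), the left side is at least $\sqrt n\{(1/\nu-h)^{1/2}-o_p(1)\}$. Membership in $\mathcal L_i$ forces $\|P_KX^j\|^2=nh+o_p(n)$. A violating noise would therefore have a projection of squared length at least $n/\nu-o_p(n)$ on $V_K+\operatorname{span}(u)$. This space has bounded dimension and is determined by $Y$ and the core. So all pure noises have squared projections at most $n/\nu^*+o(n)$ with probability tending to one. Since $\nu<\nu^*$, there is no violation.

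(c) If $K>q$, then $A_K=A_{K-1}$. Suppose $S\not\subset A_K$ and (10) holds. Then

$$b^T\Gamma b=\sum_{i\in S\setminus A_K}|b_i|\,\xi_i(\Gamma b)_i\le0,$$

which is impossible because $\Gamma$ is positive definite off $A_{K-1}$. So feasibility is equivalent to $S\subset A_K$.

Since $h_i(A)$ is nondecreasing in $A$, the set $A_K$ is the smallest set $A$ containing $0$ with $h_i(A)\le1/\nu$ for all $i\notin A$. Hence $S\subset A_K$ if and only if $\nu>\nu_\infty$.

Finally, suppose $\nu_\infty<\nu<\nu^*$, and retain every column that passes. By the first paragraph of (b), with probability tending to one, $\mathcal R_k$ contains the predictors in $A_k$ and no pure noise. So $\mathcal R_{K-1}$ is a subset of the core that contains the signals, and its columns are observed in round $K$. Least squares is root-$n$ consistent on each of the finitely many such subsets. Setting to zero the fitted coefficients smaller than $n^{-1/4}$ in absolute value therefore gives a sign correct vector with probability tending to one. The final program constrains $b$ to equal this vector. □
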